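# Optimal 2-Level Decision Trees by Eliminating Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer, Holte and Maass proved that a 2-level decision tree with the fewest errors on $m$ examples can be computed in $O(K^2 n^2 m\log m)$ steps. Here $n$ is the number of attributes, and $K$ bounds the number of intervals in a split on level 2. We give a short proof of this theorem in its full generality, including several classes, ties, categorical attributes and missing values.

The proof rests on one observation: once we know whether an example reaches a given subtree, we can *eliminate* it from the optimization problem for that subtree in $O(K^2)$ steps. Placing the root threshold above or below the median therefore leaves a problem of half the size. No hierarchy of intervals and no dynamic data structure is needed. We also derive the agnostic PAC-learning guarantee, without VC-dimension, and the extension to deeper trees.

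## 1 INTRODUCTION

An agnostic learner [Hau92], [KSS92] has to compete with the best hypothesis in a class, whatever the distribution of the data. For simple classes the main obstacle is computational: one has to find a hypothesis with the fewest errors on a training list. Auer, Holte and Maass [AHM95] did this in almost linear time for decision trees with two levels. This article gives a simpler proof of their result.

We use their notation. An *item* $x=\langle x_1,\dots,x_n,x_0\rangle$ consists of an attribute vector from a space $X_n$ and a class $x_0\in\{1,\dots,p\}$. A *continuous* attribute takes values in $\mathbf R\cup\{\mathtt{missing}\}$, and a *categorical* one in $\{1,\dots,b,\mathtt{missing}\}$. Repeated entries of a list are treated as different items. As in [AHM95], $p$ and $b$ are constants, and time is measured on a RAM with uniform cost. We read $\log m$ as $\max(1,\log_2 m)$.

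For a hypothesis $H$, let $Err_S[H]$ be the fraction of a list $S$ that it misclassifies. Let $Err_D[H]$ be its probability of error under a distribution $D$ of items. An *efficient agnostic PAC-learning algorithm* for a class $\mathcal H$ runs in polynomial time and has the following property for every $D$. Once the number of independent examples exceeds a polynomial in $1/\varepsilon$, $1/\delta$ and $n$, its output $T\in\mathcal H$ satisfies
$$Err_D[T]\le \inf_{H\in\mathcal H}Err_D[H]+\varepsilon$$
with probability at least $1-\delta$.

The difficulty with two levels is that the root has up to $m$ relevant thresholds, and each poses new optimization problems on level 2. The algorithm T2 of [AHM95] builds a hierarchy of intervals for the attribute on level 2. For each interval it keeps a sorted list of tables of optimal splits, one table per relevant root threshold, and it merges these lists from below.

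The shortest earlier proof that we know instead sweeps the root threshold and maintains the tables in a balanced tree. It is a routine adaptation of the method of Maass [Maa94] and of Dobkin, Gunopulos and Maass [DGM96]; see also [DRS18]. Recent branch-and-bound methods such as [BLD25] bisect the range of the root threshold. They pass over all the examples for each threshold they evaluate, and rely on pruning.

We also bisect the range of the root threshold, but we make the problem shrink with the range. The ingredients have well-known origins. Paths in a layered graph are the usual model for labelling a sequence [Vit67], and eliminating a variable is the basic step of nonserial dynamic programming [BB72]. Eppstein [Epp94] handled a known sequence of updates by halving it and shrinking the instance. Chan [Cha13] used a similar plan to remove the data structures from algorithms for Klee's measure problem. Our contribution is the proof for decision trees that results from combining these ideas.

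## 2 THE AGNOSTIC PAC-LEARNING ALGORITHM E2

This section develops an algorithm E2 ("E" for elimination) that solves the same problem as T2 within the same time bound. Theorems 1, 2 and 3 correspond to the theorems with these numbers in [AHM95].

A *1-level tree* queries one attribute $\alpha$. If $\alpha$ is categorical, it has one branch per value. If $\alpha$ is continuous, it has one branch per interval in a partition of $\mathbf R$ into at most $K$ intervals. In both cases `missing` has a branch of its own, and every branch ends in a leaf labelled by a class. These trees form the class TREE$(1,n,p,K)$.

A tree in TREE$(2,n,p,K)$ begins with a query of the same kind, except that a continuous attribute is split into two intervals. Each branch then leads to a 1-level tree, and different branches may use different attributes. A leaf on level 2 is covered by a 1-level tree whose labels all agree.

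If we sort by a continuous root attribute, the two intervals at the root receive a prefix and a suffix of the items whose value is not missing. So the main task is the following.

> **Prefix problem.** Given a list $M$ of $m\ge1$ items and an attribute $\alpha$, find for every prefix of $M$ the least number of errors that a 1-level tree querying $\alpha$ can make on it.

We first express trees as paths, then show how to eliminate an item, and then solve the prefix problem by halving.

**Trees as paths.** A *chain* $G$ is a layered directed graph. Its layers are a start node, one *column* for each of its items, and an end node. The column of $x$ has nodes $1,\dots,p$, and its node $c$ is *wrong* if $c\ne x_0$. Each edge leads from one layer to the next and carries a *price* in $\{0,\dots,K-1\}$ and a *loss*. Parallel edges must have different prices.

A path from start to end is *admissible* if its total price is less than $K$. For a set $U$ of items of $G$, the *$U$-loss* of a path is the sum of its edge losses plus the number of wrong nodes it visits in the columns of $U$. Let $\mathrm{opt}(G,U)$ be the least $U$-loss of an admissible path.

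We build a chain $G_\alpha$ by sorting the items of $M$ according to $\alpha$, with `missing` last. All edge losses are 0. Edges of price 0 join the start to each node of the first column, and each node of the last column to the end. Between consecutive columns $x,x'$, every edge $c\to c$ is present with price 0. An edge $c\to c'$ with $c\ne c'$

- is absent if $x_\alpha=x'_\alpha$;
- has price 1 if $\alpha$ is continuous and $x_\alpha,x'_\alpha$ are different reals (it is omitted if $K=1$);
- has price 0 otherwise.

A path assigns a class to every item. The admissible paths give exactly those assignments in which equal values of $\alpha$ get equal classes and, for continuous $\alpha$, the class changes at most $K-1$ times along the real values.

Every 1-level tree querying $\alpha$ gives such an assignment. Conversely, such an assignment gives a tree. For continuous $\alpha$, begin a new left-closed interval at each real value where the class changes. Label each leaf by the class assigned to the items reaching it, or by 1 if there are none. Hence
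$$\mathrm{opt}(G_\alpha,U)=\text{the least number of errors on }U\text{ of a 1-level tree querying }\alpha. \tag{1}$$

**Eliminating an item.** Any item $x$ of a chain $G$ can be eliminated, either as *counted* or as *ignored*. Delete its column, and replace each two-edge path through that column by a single edge. The new edge gets the sum of the two prices and the sum of the two losses. If $x$ is counted and the bypassed node is wrong, add 1 to this loss. Then discard the edges of price at least $K$, and among parallel edges of equal price keep one of least loss.

The result is a chain $G'$. For every set $U$ of its items,
$$\mathrm{opt}(G',U)=\begin{cases}\mathrm{opt}(G,U\cup\{x\})&\text{if }x\text{ is counted},\\ \mathrm{opt}(G,U)&\text{if }x\text{ is ignored}.\end{cases} \tag{2}$$
Indeed, before edges are discarded, the old and new paths correspond one to one. Corresponding paths agree in price and in the losses compared in (2). A discarded edge either lies on no admissible path, or can be exchanged for a kept edge with the same ends and price and no greater loss.

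A node has at most $pK$ incoming and $pK$ outgoing edges, so at most $p^3K^2$ new edges are formed. An array indexed by tail, head and price selects the ones to keep. Thus an elimination takes $O(K^2)$ steps.

**Halving.** Let $x^1,\dots,x^s$ be the items of a chain $G$, numbered in the order of $M$. The following procedure lists $\mathrm{opt}(G,\{x^1,\dots,x^t\})$ for $t=0,\dots,s$.

> **HALVE**$(G)$. If $s=0$, output the least loss of an edge. Otherwise let $h=\lceil s/2\rceil$.
>
> 1. In a copy of $G$, eliminate $x^h,\dots,x^s$ as ignored, and call HALVE on the result.
> 2. In another copy of $G$, eliminate $x^1,\dots,x^h$ as counted, and call HALVE on the result.

For $s=0$ the admissible paths are just the edges, so the output is correct. For $s>0$, induction and (2) show that the first call outputs the values for $t=0,\dots,h-1$, and the second those for $t=h,\dots,s$.

The items of $G$ always form a contiguous part of $M$, so an item's position in $M$ tells us whether to eliminate it. Each of the two smaller chains is therefore produced in one pass over $G$, in $O(K^2s)$ steps. Each has at most $\lfloor s/2\rfloor$ items. The maximal running time $\tau(s)$ on at most $s$ items thus satisfies
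$$\tau(s)\le 2\,\tau(\lfloor s/2\rfloor)+O(K^2s),\qquad \tau(0)=O(K).$$
By (1), HALVE$(G_\alpha)$ solves the prefix problem in $O(K^2m\log m)$ steps, including the construction of $G_\alpha$.

To recover trees, let each new edge point to the two edges it replaces. The edge behind any output value then unfolds in $O(m)$ steps into an optimal path of $G_\alpha$, and so into an optimal tree for that prefix.

**Choosing the root.** Let $L$ be the training list. For a list $M$, write $e(M)$ for the least number of errors of any 1-level tree on $M$; this is 0 if $M$ is empty. Solving the prefix problem for all $n$ attributes gives $e$ on every prefix of $M$. Once the root query is fixed, its subtrees can be chosen independently. The least total error is then the sum of $e$ over the sublists that its branches receive.

E2 tries each attribute $\beta$ at the root. If $\beta$ is categorical, it divides $L$ by the value of $\beta$ and computes $e$ on each part.

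If $\beta$ is continuous, let $M_0$ contain the items with missing value, and let $x^1,\dots,x^q$ be the others, sorted by $\beta$. E2 solves the prefix problems for $M_0$, for the sorted list, and for its reverse. It then minimizes
$$e(M_0)+e(x^1,\dots,x^t)+e(x^{t+1},\dots,x^q)$$
over $t=0$ and all $0<t<q$ with $x^t_\beta<x^{t+1}_\beta$. The choice $t$ is realized by the intervals $(-\infty,y)$ and $[y,\infty)$ with $y=x^{t+1}_\beta$, or with $y=0$ if $q=0$. These choices cover all splits, since $t=q$ produces the same sublists as $t=0$.

For each pair $\alpha,\beta$, the lists involved have total length at most $2|L|$. Finally E2 takes the best root query and unfolds an optimal subtree for each of its boundedly many branches, using any leaf for an empty branch. This completes the proof of the main theorem.

**Theorem 1** *For all $n,K\ge1$ and every list $L$ of $m$ items from $X_n\times\{1,\dots,p\}$, the algorithm E2 finds a tree in TREE$(2,n,p,K)$ with the fewest errors on $L$. It uses $O(K^2n^2m\log m)$ steps.*

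The learning guarantee follows by the standard sample compression argument [LW86], [GHS05], which we give in full.

**Theorem 2** *E2 learns TREE$(2,n,p,K)$ efficiently in the agnostic PAC model. For $0<\varepsilon,\delta<1$, a sample of size $O\big(\varepsilon^{-2}(K\log(2K/\varepsilon)+\log(n/\delta))\big)$ suffices.*

**Proof:** We use Hoeffding's inequality [Hoe63]: a sum of at most $m$ independent random variables in $[0,1]$ exceeds its mean by $\lambda>0$ or more with probability at most $\exp(-2\lambda^2/m)$. The same bound holds for deviations below the mean.

Put $B=\max(b+1,3)$, $R=\max(b,K)+1$ and $r=1+B(K-1)$. A *description* consists of $B+1$ attributes, $BR$ leaf labels and $r$ slots. One slot belongs to the root, and $K-1$ belong to each node on level 2. A slot is blank or names a position in the training list $S$ of length $m$.

A description determines a tree from $S$. A node with a continuous attribute takes as thresholds the real values of that attribute at the positions named in its slots. The root takes 0 if there is no such value, and unused entries are disregarded. Every output of E2 has a description, and there are $N=n^{B+1}p^{BR}(m+1)^r$ descriptions.

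With a suitable constant in the stated sample size, every $m$ at least that large satisfies
$$m\ge 8\varepsilon^{-2}\ln\big((N+1)/\delta\big). \tag{3}$$
Since $N\ge2^r$, this implies $r\le\varepsilon m/4$.

Fix a description and condition on the items it names. Its tree $H$ is then fixed, and the other items, at least $m-r$ in number, are still independent with distribution $D$. Except with probability $\exp(-\varepsilon^2m/8)$,
$$m\,Err_S[H]\ \ge\ (m-r)\,Err_D[H]-\varepsilon m/4\ \ge\ m\,(Err_D[H]-\varepsilon/2).$$
Also fix a tree $H^*$ whose true error is within $\varepsilon/4$ of the infimum. With the same exceptional probability, $Err_S[H^*]\le Err_D[H^*]+\varepsilon/4$.

By (3), all these $N+1$ estimates hold together with probability at least $1-\delta$. In that case Theorem 1 shows that the output $T$ satisfies
$$Err_D[T]\le Err_S[T]+\varepsilon/2\le Err_S[H^*]+\varepsilon/2\le\inf_H Err_D[H]+\varepsilon.$$

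Attribute values are only compared and copied, and all other numbers have $O(\log(Knm))$ bits. We may also replace $K$ by $\min(K,m)$. So the running time is polynomial in the bit length of $S$. ∎

Arbitrary misclassification costs are handled in the same time. Give node $c$ in the column of $x$ the cost of assigning class $c$ to $x$, and use this cost in the $U$-loss and when $x$ is eliminated as counted. Nothing else in the proof of Theorem 1 changes.

For deeper trees, let TREE$(d,n,p,K)$ allow $d$ levels of queries. Continuous attributes are split into two intervals above level $d$, and into at most $K$ intervals on level $d$.

**Theorem 3** *For each fixed $d\ge2$, a tree in TREE$(d,n,p,K)$ with the fewest errors on $m$ given items can be found in $O(K^2n^dm^{d-1}\log m)$ steps. For $d=1$, $O(K^2nm\log m)$ steps suffice. These algorithms are efficient agnostic PAC-learners for their classes.*

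**Proof:** For $d=1$, solve the prefix problem for every attribute. The case $d=2$ is Theorem 1. For $d\ge3$, try the at most $nm$ root queries that E2 considers, and solve the branches recursively. The branch sizes $m_i$ sum to $m$, so $\sum_i m_i^{d-2}\le m^{d-2}$. By induction each root query costs $O(K^2n^{d-1}m^{d-2}\log m)$ steps, which gives the time bound.

For fixed $d$ the output has $O(1)$ query nodes and $O(K)$ leaves and thresholds. Each threshold is 0 or a value from the training list. Hence the proof of Theorem 2 applies with different constants. ∎

## 3 COMPARISON OF E2 WITH EARLIER ALGORITHMS

The proof in [AHM95] works with optimal splits indexed by five parameters: an interval of the second attribute, a root threshold, a number of pieces, and two boundary classes. It has to show how optimal splits of adjacent intervals combine when a piece crosses their boundary. Adjacent intervals carry different sets of root thresholds, so it also has to match each threshold with its successor in the other set.

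The sweep method removes this matching. It retains the hierarchy of intervals and an invariant describing the table at each node. It adds an update procedure, which restores the invariant whenever the threshold passes an item. A familiar variant writes the tables as $(\min,+)$ matrices. This shortens the rule for combining them, but leaves the tree and its updates in place.

Our proof needs neither the hierarchy, nor the matching, nor the updates. Eliminating an item turns a chain into a smaller chain, and items may be eliminated in any order. The second attribute is therefore used only to write down $G_\alpha$, and the root attribute only to decide which items to eliminate. After the translation (1), correctness comes down to the local identity (2).

One piece of arithmetic is common to all three methods. An elimination performs essentially the same $(\min,+)$ convolution as a merge of two tables, and it accounts for the same factor $K^2$. The simplification lies in the argument around this operation. We do not claim a better time bound, and we have not compared the algorithms experimentally.

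## 4 CONCLUSION

We have reproved that optimal 2-level decision trees can be computed in $O(K^2n^2m\log m)$ steps, together with the consequences for agnostic PAC-learning. Each factor has a direct meaning in the proof. There are $n^2$ pairs of attributes and $O(\log m)$ rounds of halving. Each round performs $O(m)$ eliminations, and each elimination takes $O(K^2)$ steps.
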